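# The Worst-Case Cost of Reducing Noise in Rank-Order Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsolami and Fukai found that some errors in rank-order coding become more likely when noise is reduced. We ask whether capacity itself can fall, and by how much. We consider $n$ neurons whose independent, identically distributed, continuous delays all shrink by a common factor. For log-concave delays, capacity never falls. For arbitrary delays and spike schedules, the entropy of the received order at most doubles, up to $0.66$ bits per neuron, and at most $\frac12\log_2 n$ bits per neuron are lost. An example with multimodal delays and unevenly spaced spikes attains both bounds to within a constant number of bits per neuron. For evenly spaced spikes and large $n$, the worst-case loss per neuron lies between two positive constants.

## I. Introduction

A rank-order code carries information in the order in which neurons fire [1]. Random delays can change that order. Alsolami and Fukai [2] calculated the resulting capacity for two, three and four evenly spaced spikes with exponential delays. They observed that certain wrong orders become more probable as the delays shrink, and called these probabilities *atypical*. They saw the same effect with Gaussian noise, and proposed extending the analysis to any number of neurons.

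In their calculations, capacity still increases as noise decreases. This leaves open how far the effect can go. If the atypical errors grow enough to raise the entropy of the received order, then no error-correcting code can recover the information lost by making the neurons more precise.

Several lines of work come close to this question. Inequalities between the probabilities of different rankings are classical under a monotone likelihood ratio [3], [4]. The error probability of recovering a noisy permutation has been analyzed at high and low noise [5]. For a receiver that sees values rather than ranks, entropy inequalities under contraction of the signal are known under assumptions such as log-concavity or radial symmetry [6]. We know of no earlier bound on how much the capacity of a ranking channel can decrease with less noise.

We determine the largest possible decrease, for every $n$, to within a constant number of bits per neuron. We also determine how it depends on the evenness of the spike schedule. The general bound comes from counting linear extensions of partial orders. It uses a variant, proved here, of the reverse Sidorenko inequality of Bollobás, Brightwell and Sidorenko [7] (see also [8, Thm. 5.6]).

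## II. Methods

A *schedule* consists of $n\ge2$ times $t_1<\dots<t_n$. An input symbol assigns one neuron to each time. The spike scheduled at $t_i$ arrives at

$$Z_i=t_i+N_i/\lambda .$$

The delays $N_i$ are independent with a common atomless law $\mu$, and a larger $\lambda$ means less noise. The receiver observes only the order of arrival. The model of [2] has $t_i=(i-1)\alpha$ and standard exponential delays.

Let $Y_\lambda$ be the order of $Z_1,\dots,Z_n$, which is also the order of the numbers $\lambda t_i+N_i$. Write $p_\lambda$ for its distribution and $H(\lambda)$ for its entropy. Logarithms are to base 2. The channel is symmetric, so its capacity and efficiency are

$$C(\lambda)=\log n!-H(\lambda)\quad\text{(bits/symbol)},\qquad \gamma(\lambda)=C(\lambda)/n\quad\text{(bits/neuron)}.$$

By rescaling the schedule, we take the initial noise level to be $\lambda=1$. The *loss* caused by shrinking the delays by a factor $s\ge1$ is

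$$\Delta(s)=\gamma(1)-\gamma(s)=\frac{H(s)-H(1)}{n}\quad\text{(bits/neuron)}.$$

We measure the *unevenness* of a schedule by the ratio of its mean gap to its smallest gap:

$$u=\frac{t_n-t_1}{(n-1)\delta},\qquad \delta=\min_i\,(t_{i+1}-t_i).$$

Even spacing corresponds to $u=1$.

A pair $i<j$ is an *inversion* if spike $j$ arrives before spike $i$, that is, if $N_i-N_j>\lambda(t_j-t_i)$. We use the same $N_i$ at all noise levels. Then

$$\text{every inversion of }Y_s\text{ is an inversion of }Y_1. \tag{1}$$

## III. Results

**Log-concave delays.** We begin with the class that contains exponential and Gaussian noise. Call a wrong order atypical if its probability increases over some range of $\lambda$.

**Theorem 1.** *If $\mu$ has a log-concave density, then $\Delta(s)\le0$ for every schedule and every $s\ge1$. Nevertheless, with exponential delays and even spacing, exactly $\lfloor n/2\rfloor(n-1)!-1$ wrong orders are atypical.*

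The first statement follows quickly from the ranking inequalities of [3], [4] (Appendix A). The count equals 1 for $n=3$ and 11 for $n=4$, in agreement with [2].

**Can less noise lower the capacity?** Without log-concavity it can, already for three neurons. Take the schedule $(0,1,2)$. Let each delay be uniform on $[0,\frac14]$ with probability $0.9$, and uniform on $[3,3\frac14]$ otherwise. Enumerating the eight combinations of short and long delays gives the following probabilities when ABC is sent.

| $\lambda$ | ABC | BAC | ACB | CAB | BCA | CBA | $C$ (bits) |
|---|---|---|---|---|---|---|---|
| 1 | 0.82 | 0.009 | 0.081 | 0.009 | 0.081 | 0 | 1.64 |
| 1.5 | 0.82 | 0.0495 | 0.0855 | 0.0045 | 0.0405 | 0 | 1.61 |

At $\lambda=1$, a late A always follows a punctual C. At $\lambda=1.5$, the two arrive together and their order is a coin toss. There are fewer inversions, but they are harder to predict.

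**A universal limit.** Let $\tau(y)$ be the least number of spikes that must be deleted from an order $y$ to leave no inversion. Our main bound needs no assumption on the shape of the delay law.

**Theorem 2.** *For every schedule, every atomless $\mu$ and every $s\ge1$,*

$$H(s)\le 2H(1)+\log(\pi/2)\,\mathbb E\,\tau(Y_1),\qquad \mathbb E\,\tau(Y_1)\le\min\{n-1,\,H(1)\}. \tag{2}$$

*In particular,*

$$H(s)\le 2H(1)+0.66\,n,\qquad H(s)\le \log(2\pi)\,H(1),\qquad \Delta(s)\le\tfrac12\log n. \tag{3}$$

*The same bounds hold for dependent delays with an exchangeable joint density.*

The proof balances two effects (Appendix B). An order with many inversions can turn into many different orders as the noise decreases. But each inversion forces one delay to exceed another, so such an order was unlikely to begin with. The two effects are measured by the volumes of dual polytopes, whose product is bounded.

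**The limit is attained.** The constants $2$ and $\frac12$ in (3) cannot be reduced.

**Theorem 3.** *For each integer $m\ge2$ there is a delay law, uniform on $m$ intervals, with the following property. For every $n\ge m^2$ there is a schedule with $u\le2m$ such that*

$$H(1)\le n\left(\log m+\tfrac12\right),\qquad H(1+1/m)\ge n\left(2\log m-\tfrac92\right).$$

*Thus $\Delta(1+1/m)\ge\log m-5$. For $n\ge4$, the choice $m=\lfloor\sqrt n\rfloor$ gives a loss of at least $\frac12\log n-6$.*

The spikes are scheduled in tight groups (Appendix C). Initially, each combination of a group and a delay mode has its own arrival interval. A slight reduction in noise makes many of these intervals coincide. A related arithmetic coincidence reduces the degrees of freedom of interference channels with rational gains [9].

For $n=m^2$, shrinking the delays by the factor $1+n^{-1/2}$ takes the efficiency from at least $\frac12\log n-2$ to at most 3 bits per neuron. The mean time from first to last spike changes by a fraction of at most $1/(m-1)$. Hence the information rate of [2], in bits per second, collapses as well.

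**The role of even spacing.** A large loss requires an uneven schedule.

**Theorem 4.** *For every schedule, every atomless $\mu$ and every $s\ge1$,*

$$\Delta(s)\le\log u+14 .$$

*For even spacing, one fixed bimodal law gives $\Delta(17/16)\ge0.2$ for all $n\ge700$.*

Let $\Delta^*(n,U)$ be the supremum of the loss over all atomless $\mu$, all $s\ge1$ and all schedules with $u\le U$, where $U\ge1$. Theorems 2–4 give

$$\boxed{\ \log\min\{U,\sqrt n\}-7\ \le\ \Delta^*(n,U)\ \le\ \log\min\{U,\sqrt n\}+14\ } \tag{4}$$

For the lower bound, take $m=\lfloor\min\{U/2,\sqrt n\}\rfloor$ in Theorem 3. If this $m$ is below 2, the bound is negative and $s=1$ suffices.

**Untuned noise reduction.** Theorem 3 uses a special value of $s$. We next average over $s$.

**Theorem 5.** *For every schedule, every atomless $\mu$ and every $S\ge1$,*

$$\frac1S\int_S^{2S}\max\{\Delta(s),0\}\,ds\le\log\log(4un)+16 .$$

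*Conversely, let $n\ge256$ and let $k$ be the largest integer with $(8k)^k\le n$. There are a delay law with a density and a schedule with $u\le n$ such that*

$$\frac12\int_2^4\Delta(s)\,ds\ge\log k-10=\log\log n-O(\log\log\log n).$$

Among schedules with $u\le n$, the worst average loss is therefore $(1+o(1))\log\log n$. It is much smaller than the tuned loss, but still unbounded. The examples for Theorems 4 and 5 are in Appendix C, and the upper bounds are in Appendix D.

## IV. Discussion

The atypical errors of [2] can range from harmless to severe. In the original model, about half of all wrong orders are atypical for large $n$, yet capacity never falls as noise decreases. With multimodal delays and grouped spikes, a slight improvement in precision can cost asymptotically half of the noiseless capacity $\log n!$. No delay law or schedule can cost an asymptotically larger share.

Equation (4) also gives a reason to space spikes evenly. Even spacing bounds the loss per neuron by a constant, whatever the delay law and the population size. Our examples were designed to be extreme, and we do not claim that measured neural delays resemble them.

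Some questions remain. The additive constants are not optimized. The supremum of $H(s)/H(1)$ lies between $2$ and $\log(2\pi)<2.66$, and we do not know whether the second term in the first inequality of (2) can be dropped. We also do not know whether the average loss stays within $(1+o(1))\log\log n$ for arbitrarily uneven schedules.

## Appendix A. Log-Concave Delays (Theorem 1)

**Monotonicity.** Let $f$ be a log-concave density. For $a<b$ and $z<z'$,

$$f(z-a)f(z'-b)\ge f(z'-a)f(z-b),$$

because the arguments on the left lie between those on the right and have the same sum. Exchanging two integration variables shows that swapping an inverted pair in an order cannot lower its probability under $p_1$.

Suppose $y\ne y'$ and every inversion of $y'$ is an inversion of $y$. Some pair adjacent in $y$ is ordered differently in $y'$. That pair must be inverted in $y$, and swapping it removes only that inversion. Repeating this step reaches $y'$, so $p_1(y')\ge p_1(y)$. Gibbs' inequality and (1) now give

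$$H(s)\le\mathbb E[-\log p_1(Y_s)]\le\mathbb E[-\log p_1(Y_1)]=H(1).$$

**Counting atypical orders.** Put $a=\lambda\alpha$. The probability $p(y;a)$ of an order $y$ is the integral of $\prod_i f(z_i-(i-1)a)$ over a convex cone. Marginals of log-concave functions are log-concave [10], so $p(y;a)$ is log-concave in $a$. For exponential delays,

$$p(y;a)=e^{an(n-1)/2}\,\mathbb P\bigl((N_i)\text{ has order }y,\ N_i\ge(i-1)a\text{ for all }i\bigr).$$

Let $r$ be the first spike in $y$. The probability that two delays are below $na$ is $O(a^2)$, so only the constraint on $N_r$ matters to first order. The smallest delay is exponential with rate $n$ and independent of the order. Hence

$$n!\,p(y;a)=1+na\left(\tfrac{n+1}2-r\right)+O(a^2).$$

By log-concavity, $p(y;a)$ increases somewhere if and only if its initial slope is positive, that is, $r<(n+1)/2$. There are $\lfloor n/2\rfloor(n-1)!$ such orders, including the correct one. ∎

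## Appendix B. The Universal Limit (Theorem 2)

**Two partial orders.** Fix an order $y$ and write $\tau=\tau(y)$. Define partial orders $P$ and $\bar P$ on $\{1,\dots,n\}$ as follows. For $i<j$, put $i$ below $j$ in $\bar P$ if the pair is inverted in $y$, and in $P$ otherwise. Both relations are transitive, and the chains of each are the antichains of the other. A longest chain $\Gamma$ of $P$ has $n-\tau$ elements.

Let $e(\cdot)$ count linear extensions. By (1), when $Y_1=y$, the order $Y_s$ is a linear extension of $P$. It therefore takes at most $e(P)$ values.

The event $Y_1=y$ also forces $N_i>N_j$ for each inversion $i<j$. By exchangeability the order of the delays is uniform, so

$$p_1(y)\le e(\bar P)/n!. \tag{5}$$

We will prove

$$e(\bar P)/n!\le2^{-\tau},\qquad e(P)\,e(\bar P)/n!\le(\pi/2)^\tau. \tag{6}$$

The second inequality is our variant of [7], whose corresponding bound is of order $(\pi/2)^n/\sqrt n$.

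**First inequality.** Group the elements of $P$ by the length of the longest chain ending at them. This gives $n-\tau$ antichains of $P$, of sizes $k_j$, which are disjoint chains of $\bar P$. A uniform order respects them all with probability $\prod_j1/k_j!\le\prod_j2^{1-k_j}=2^{-\tau}$.

**Second inequality.** If $\tau=0$, then $e(P)=1$ and the claim holds. Assume $\tau\ge1$.

The *chain polytope* of a partial order on $n$ elements is the set of nonnegative vectors whose sum along every chain is at most 1. Stanley [11] proved that its volume is the number of linear extensions divided by $n!$, and that its vertices are the indicator vectors of antichains.

For $\eta\in\mathbb R_+^n$, let $\|\eta\|$ be the largest sum of $\eta$ along a chain of $P$. Let $\mathcal C$ be the chain polytope of $\bar P$. Stanley's results give

$$\int_{\mathbb R_+^n}e^{-\|\eta\|}d\eta=\int_0^\infty e^{-r}r^n\frac{e(P)}{n!}\,dr=e(P),\qquad \operatorname{vol}\mathcal C=\frac{e(\bar P)}{n!},$$

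and

$$\langle\xi,\eta\rangle\le\|\eta\|\quad\text{for all }\xi\in\mathcal C,\ \eta\in\mathbb R_+^n. \tag{7}$$

Write $\xi=(\xi',\xi'')$, where $\xi'$ holds the $\tau$ coordinates outside $\Gamma$, and likewise for $\eta$. Define

$$f(\xi')=\operatorname{vol}\{\xi'':(\xi',\xi'')\in\mathcal C\},\qquad g(\eta')=\int_{\mathbb R_+^\Gamma} e^{-\|(\eta',\eta'')\|}\,d\eta''.$$

A chain of $\bar P$ meets $\Gamma$ at most once. So if $f(\xi')>0$, the section defining it is a box $\prod_{i\in\Gamma}[0,r_i]$. Applying (7) at the corner $(\xi',r)$ gives

$$g(\eta')\le e^{-\langle\xi',\eta'\rangle}\prod_{i\in\Gamma}\frac1{r_i}.$$

Thus $f(\xi')g(\eta')\le e^{-\langle\xi',\eta'\rangle}$ on $\mathbb R_+^\tau\times\mathbb R_+^\tau$.

We finish with the standard proof of the functional Santaló inequality on an orthant (see [12]). For $a\in\mathbb R^\tau$, with $e^a$ taken coordinatewise, set

$$\tilde f(a)=f(e^a)e^{\sum a_i},\qquad \tilde g(a)=g(e^a)e^{\sum a_i},\qquad \psi(a)=\exp\sum_i\left(a_i-\tfrac12e^{2a_i}\right).$$

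Then $\sqrt{\tilde f(a)\tilde g(b)}\le\psi(\frac{a+b}2)$ for all $a,b$. The Prékopa–Leindler inequality [10] states that this condition implies $\int\tilde f\int\tilde g\le(\int\psi)^2$. Therefore

$$\frac{e(\bar P)}{n!}\,e(P)=\int f\int g\le\left(\int_0^\infty e^{-x^2/2}dx\right)^{2\tau}=(\pi/2)^\tau .$$

**Entropy.** By (5) and (6), whenever $p_1(y)>0$,

$$\log e(P)\le-\log p_1(y)+\tau\log(\pi/2),\qquad \tau\le-\log p_1(y).$$

Average over $y$, and use $H(s)\le H(1)+H(Y_s\mid Y_1)$ and $\tau\le n-1$. This proves (2) and the first two bounds in (3). Finally,

$$2\bigl(H(s)-H(1)\bigr)\le H(s)+(n-1)\log(\pi/2)\le\log(2^{n-1}n!)\le n\log n,$$

which is the third bound. ∎

## Appendix C. Examples

### A. A general construction

Let $\Theta,V\subset\mathbb R$ be finite sets such that the intervals $\theta+v+[0,1)$ are disjoint for distinct pairs $(\theta,v)\in\Theta\times V$. Put $m=|V|$, and suppose $n\le m|\Theta|$. Let the delays be uniform on $V+[0,\frac12)$. Let the schedule consist of the $n$ smallest numbers of the form

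$$\theta+\frac j{2m},\qquad \theta\in\Theta,\quad j=0,\dots,m-1.$$

Then $\delta\ge1/(2m)$. For $s\ge1$, let $F=s\Theta+V+[0,s)$, and write $|F|$ for its length. We claim that

$$H(1)\le n\left(\log m+\tfrac12\right),\qquad \gamma(s)\le\log\frac{2|F|}m,\qquad \Delta(s)\ge\log\frac n{|F|}-3. \tag{8}$$

For the first bound, specify the mode $v$ of every delay, using $n\log m$ bits. This leaves only the order within each interval $\theta+v+[0,1)$. Since $\log K!\le\binom K2$, the remaining entropy is at most the expected number of pairs sharing an interval. Each spike shares its $\theta$ with fewer than $m$ others, and each of these has the same mode with probability $1/m$. The expected number of pairs is thus at most $n/2$.

For the second bound, each $st_i+N_i$ is uniform on a subset of $F$ of length $m/2$. Their joint law has relative entropy $n\log(2|F|/m)$ with respect to the uniform law on $F^n$. Under the latter law the order is uniform. Data processing gives $\log n!-H(s)\le n\log(2|F|/m)$.

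The third bound follows from the first two and $n!\ge(n/e)^n$.

### B. Proof of Theorem 3

Put $q=\lceil n/m\rceil$, and take

$$\Theta=m\{0,\dots,q-1\},\qquad V=(m+1)\{0,\dots,m-1\}.$$

The sums $\theta+v$ are distinct integers, because the residue modulo $m$ determines $v$. Also $t_n-t_1\le n-1$, so $u\le2m$.

For $s=1+1/m$, the set $s\Theta+V=(m+1)\{0,\dots,q+m-2\}$ has at most $n/m+m\le2n/m$ points. Hence $|F|\le4n/m$, and (8) gives $\gamma(s)\le\log(8n/m^2)$. It follows that

$$H(s)/n\ge2\log m-\log(8e)\ge2\log m-\tfrac92 .$$

The bound on $H(1)$ is in (8). ∎

For the remark on duration, the delays lie in $[0,m^2)$. Dividing them by $s$ moves each spike earlier by at most $m$, so the duration changes by at most $m$. Its mean is at least $t_n-t_1\ge m(m-1)$.

### C. The example in Theorem 4

Take $t_i=i$ and $N_i=8.5B_i+U_i$. Here the $B_i$ are fair bits, the $U_i$ are uniform on $[0,\frac14]$, and all are independent. At $\lambda=1$, the vector $B$ determines the order, so $H(1)\le n$.

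At $s=17/16$, we have $st_i+N_i=s(i+8B_i)+U_i$. Spikes $i$ and $i+8$ are ordered by a fair coin exactly when $(B_i,B_{i+8})=(1,0)$. Such pairs are disjoint, and $B$ determines all other comparisons. Thus $H(Y_s\mid B)=(n-8)/4$.

For $i\le n-7$, guess that $B_i=1$ exactly when one of the spikes $i+1,\dots,i+7$ precedes spike $i$. This guess fails only if $B_i=\dots=B_{i+7}=1$, which has probability $2^{-8}$. Fano's inequality gives $H(B_i\mid Y_s)<0.037$. Consequently,

$$H(s)=H(B)+H(Y_s\mid B)-H(B\mid Y_s)\ge n+\frac{n-8}4-0.037n-7.$$

So $\Delta(s)\ge0.213-9/n\ge0.2$ for $n\ge700$. ∎

### D. The example in Theorem 5

We use an overlap recursion of the kind that shows random Cantor sets to have short projections [13], [14]. Here the set must also be a product $\Theta\times V$ whose projection at $s=1$ has no overlaps.

**Construction.** Put $M=4k\ge8$ and $L_l=(2M+4)^l$. Then $L_l\le2(2M)^l$ for $l\le k$. Start from $\Theta_0=V_0=\{0\}$, and set

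$$\Theta_{l+1}=\Theta_l+L_l\{0,\dots,M-1\},\qquad V_{l+1}=V_l+\{0,b_l\}.$$

The $b_l$ are independent and uniform on $[ML_l,(M+4)L_l]$. By induction, the intervals $\theta+v+[0,1)$ at level $l$ are disjoint and lie in $[0,L_l)$, for every choice of the $b_l$.

**Overlap.** Fix $s\in[2,4]$. Put

$$F_l=s\Theta_l+V_l+[0,s)\subset[0,sL_l),\qquad G=F_l+sL_l\{0,\dots,M-1\}.$$

Then $|G|=M|F_l|$ and $F_{l+1}=G\cup(G+b_l)$.

Condition on $b_0,\dots,b_{l-1}$. Let $x$ lie in one of the first $M/4$ copies of $F_l$ in $G$. Then $x+b_l$ is uniform on an interval of length $4L_l\ge sL_l$. This interval lies in $[0,MsL_l)$, because $M+4\le3Ms/4$. On $[0,MsL_l)$ the set $G$ has period $sL_l$, so $x+b_l\in G$ with probability at least $|F_l|/(4L_l)$. Integrating over $x$ gives

$$\mathbb E\,|G\cap(G+b_l)|\ge\frac{M|F_l|^2}{16L_l}.$$

Put $\phi_l=|F_l|/(2M)^l$. Removing the conditioning and using Jensen's inequality,

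$$\mathbb E\phi_{l+1}\le\mathbb E\phi_l-(\mathbb E\phi_l)^2/64\qquad(l<k).$$

Thus $1/\mathbb E\phi_l$ grows by at least $1/64$ at each step, and $\mathbb E\phi_k\le64/k$. By Fubini's theorem we can fix the $b_l$ so that $\frac12\int_2^4\phi_k\,ds\le64/k$.

**The code.** Let $q=\lceil n/(2M)^k\rceil$, so that $n\le q(2M)^k\le2n$. Apply (8) with $\Theta=\Theta_k+L_k\{0,\dots,q-1\}$ and $V=V_k$. Then $|F|\le q|F_k|\le2n\phi_k$, so $\Delta(s)\ge-\log\phi_k-4$. By Jensen's inequality the average loss is at least $\log k-10$.

The schedule spans at most $qL_k\le4n$, and $\delta\ge2^{-k-1}$. Hence $u\le2^{k+4}\le n$. Finally, $k\le\log n<(k+1)\log(8k+8)$ gives the stated estimate of $\log k$. ∎

## Appendix D. Upper Bounds in Theorems 4 and 5

**From orders to cells.** Let $J$ be uniform on $\{1,\dots,n\}$, and let $N\sim\mu$ be independent of $J$. Divide the line into $n$ intervals, called $s$-cells, each containing $st_J+N$ with probability $1/n$. Let $Q_s$ be the $s$-cell containing $st_J+N$, and put $h(s)=H(Q_s\mid J)$.

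By independence, the list of cells containing $st_1+N_1,\dots,st_n+N_n$ has entropy $nh(s)$. The number $K$ of spikes in a given cell satisfies $\mathbb E K(K-1)\le(\mathbb EK)^2=1$. So $\mathbb E\log K!\le\frac12$, and the order needs at most $n/2$ further bits once the list is known.

Conversely, the list is determined by the order and the cell counts. The counts take at most $\binom{2n-1}n\le4^n$ values. Therefore

$$h(s)-2\le H(s)/n\le h(s)+\tfrac12 .$$

Since $h(s)\le h(1)+H(Q_s\mid J,Q_1)$, we obtain

$$\Delta(s)\le\tfrac52+H(Q_s\mid J,Q_1). \tag{9}$$

**Spikes that enter a cell.** Let $A=Q_1-t_J$, and let $\ell\le\infty$ be its length. Given $(J,Q_1)$, the delay $N$ has law $\mu$ conditioned on $A$. Let $(J',N')$ be an independent copy of $(J,N)$, and put $d=t_{J'}-t_J$. Define

$$\kappa(s)=n\,\mathbb P\bigl(N'+sd\in A,\ |N-N'|\le s|d|\bigr).$$

We claim that

$$\Delta(s)\le8.5+\log(1+\kappa(s)). \tag{10}$$

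Condition on $(J,Q_1)$, and set

$$w(x)=\frac{\min\{\mu(A\cap(-\infty,x]),\ \mu(A\cap[x,\infty))\}}{\mu(A)},\qquad W=n\,\mathbb E[w(N'+sd)\mid J,Q_1].$$

The function $w$ is at most $\frac12$ and vanishes outside $A$.

Cut $A$ at its conditional quantiles $2^{-j}$ and $1-2^{-j}$, for $j\ge1$. For each $j\ge2$ this gives two pieces of conditional probability $2^{-j}$, on which $w\ge2^{-j}$. The piece containing $N$ has entropy 3, and its index $j$ has mean 3.

The variable $N'+sd$ falls in a given piece of index $j$ with probability at most $2^jW/n$. That piece, translated by $st_J$, therefore contains at most $2^jW$ whole $s$-cells. It meets at most $2+2^jW\le2^j(\frac12+W)$ of them. Specifying first the piece and then the cell, and applying Jensen's inequality, gives

$$H(Q_s\mid J,Q_1)\le6+\log\left(\tfrac12+\mathbb EW\right). \tag{11}$$

We bound $\mathbb EW$ in two cases.

*Case 1: $N'+d\in A$.* This event has conditional probability $1/n$, so it contributes at most $\frac12$.

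*Case 2: $N'+d\notin A$.* Only $x=N'+sd\in A$ contributes. Since $A$ is an interval, one of the two parts into which $x$ divides it lies between $N'+d$ and $N'+sd$. That part is within distance $s|d|$ of $N'$. Hence

$$w(x)\le\mathbb P\bigl(|N-N'|\le s|d|\ \big|\ J,Q_1,J',N'\bigr),$$

and this case contributes at most $\kappa(s)$.

Thus $\mathbb EW\le\frac12+\kappa(s)$. Together with (9) and (11), this proves (10).

**A packing bound.** For any $0<a\le D$,

$$n\,\mathbb E\bigl[\mathbf 1\{|d|\le a,\ |N-N'|\le D\}\min\{1,\ell/D\}\bigr]\le36. \tag{12}$$

To see this, tile the plane by half-open $a\times D$ rectangles. When $(t_J,N)$ lies in a rectangle $R$, the sum $t_J+N$ lies in a fixed interval of length $2D$. The $1$-cells inside that interval have total length at most $2D$, and at most two other cells meet it. Each cell has probability $1/n$, so

$$n\,\mathbb E\bigl[\mathbf 1\{(t_J,N)\in R\}\min\{1,\ell/D\}\bigr]\le4.$$

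On the event in (12), the independent point $(t_{J'},N')$ lies in the $3\times3$ block of rectangles centered on $R$. The probabilities of these blocks sum to 9 over all $R$. This proves (12).

**Theorem 4.** Take $a=t_n-t_1=(n-1)u\delta$ and $D=sa$. Given $(J,N,N')$, the number of values of $J'$ with $N'+sd\in A$ is at most

$$\min\{n,\ 1+\ell/(s\delta)\}\le1+nu\min\{1,\ell/D\}.$$

Since $|d|\le a$ always, (12) gives $\kappa(s)\le1+36u$. By (10),

$$\Delta(s)\le8.5+\log(38u)<\log u+14 .$$

This proves the upper bound in Theorem 4. ∎

**Theorem 5.** We average over $s$ for each pair of points, as in Kaufman's proof of the projection theorem [15]. The case $d=0$ contributes nothing to $\kappa(s)$, because $\mu$ is atomless. The remaining values of $|d|$ lie in at most $\log(4un)$ ranges $(a/2,a]$, with $a=\delta,2\delta,4\delta,\dots$.

Fix one range and put $D=2Sa$. For $s\le2S$, the event defining $\kappa(s)$ requires $|N-N'|\le D$. For fixed $(J,N,J',N')$, the fraction of $s\in[S,2S]$ with $N'+sd\in A$ is at most

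$$\min\{1,\ \ell/(S|d|)\}\le4\min\{1,\ell/D\}.$$

By (12), each range contributes at most 144 to the average of $\kappa(s)$. The right side of (10) is positive, so Jensen's inequality gives

$$\frac1S\int_S^{2S}\max\{\Delta(s),0\}\,ds\le8.5+\log\bigl(1+144\log(4un)\bigr)<\log\log(4un)+16 .$$

This proves the upper bound in Theorem 5. ∎
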